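# Efficient estimation of weak periodic vector autoregressive time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies how accurately the coefficients of a periodic vector autoregression (PVAR) can be estimated when the innovations are only uncorrelated. We prove asymptotic normality of a regularized moment estimator that uses a growing number of lags. Its asymptotic variance never exceeds that of least squares, and it can be smaller by any factor. No martingale structure is needed. The moment and mixing condition is weaker than the one previously used for least squares, and it is sharp for least squares. When the noise has summable cumulants, or is symmetric, the new variance is the local asymptotic minimax variance over all estimators. Two examples are computed and a Wald test is derived.

## 1. Introduction

Periodic autoregressions describe series whose correlation structure changes with the season. A PVAR model is called strong when its innovations are independent, and weak when they are merely uncorrelated. The weak version accommodates conditional heteroscedasticity and linear representations of nonlinear processes.

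Least squares (LS) estimation was studied by Ursu and Duchesne (2009) for strong PVAR models, and by Francq, Roy and Saidi (2011) for weak univariate periodic models. Boubacar Maïnassara and Ursu (2024a, Theorem 3.1) treated weak PVAR models. They proved asymptotic normality with a sandwich variance $\Theta$, assuming moments of order $4+2\kappa$ and the mixing condition $\sum_k\alpha(k)^{\kappa/(2+\kappa)}<\infty$. Their later work on diagnostic checking (2024b) keeps these assumptions. Dzikowski and Jentsch (2025) allow constraints across seasons, under a condition that makes the cumulants summable.

Least squares can be inefficient under dependence. Broze, Francq and Zakoïan (2001, 2002) obtained gains from higher-lag autocorrelations in weak univariate autoregressions. Hansen (1985) gave variance bounds within classes of generalized method of moments (GMM) estimators. Kuersteiner (2002) attained such a bound for martingale difference errors; see also Kuersteiner (2012). For independent data, Chamberlain (1987) showed that optimal GMM is locally asymptotically minimax among all estimators. The preprint arXiv:2612.30007 establishes the usual optimal GMM variance as a bound for time series moment models.

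A weak PVAR model is defined by infinitely many unconditional restrictions, whose long-run covariance may be singular or unbounded. A lower bound for a finite sublist concerns a larger model, because its least favourable alternatives need not have white innovations. To our knowledge, the bound for the weak model itself has not been established, even without periodicity.

Our main results are Theorems 3.2 and 3.3. The first lowers the variance $\Theta$ to a matrix $\Theta_*$, under weaker assumptions than those of Boubacar Maïnassara and Ursu. The second shows, under either of two further conditions, that no estimator improves on $\Theta_*$. Its proof constructs alternatives that are exactly white at every lag and obey the same moment and mixing bounds.

Section 2 gives the model. Section 3 contains the results and examples, Section 4 treats variance estimation and testing, and Section 5 concludes. The proofs are in the Appendix.

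## 2. Weak periodic vector autoregressive models

Write each date as $t=ns+\nu$, with cycle $n\in\mathbb Z$ and season $\nu\in\{1,\dots,s\}$. The $d$-dimensional process $(Y_t)$ satisfies
$$Y_t=\sum_{k=1}^{p(\nu)}\Phi_k(\nu)Y_{t-k}+\epsilon_t=D_t\beta+\epsilon_t,\qquad p(\nu)\ge1.\tag{1}$$
The vector $\beta$ stacks all the $\operatorname{vec}\Phi_k(\nu)$. The matrix $D_t$ equals $(Y_{t-1}^\top,\dots,Y_{t-p(\nu)}^\top)\otimes I_d$ in the columns of season $\nu$, and is zero elsewhere. We observe $Y_{1-p},\dots,Y_{Ns}$, where $p=\max_\nu p(\nu)$. Let $\epsilon_n^*$ stack the innovations of cycle $n$.

**(A0)** The $\epsilon_t$ are centered and uncorrelated, with nonsingular variances $\Sigma(\nu)$.

**(A1)** The model is causal: the product of the $s$ companion matrices has spectral radius less than one.

**(A2)** The process $(\epsilon_n^*)$ is strictly stationary and ergodic.

Under (A1),
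$$D_t=\sum_{k\ge1}\mathcal C_{t,k}(\epsilon_{t-k}),\qquad\|\mathcal C_{t,k}\|\le K\lambda^k,\quad\lambda<1,\tag{2}$$
where the linear maps $\mathcal C_{t,k}$ are periodic in $t$. The bound is locally uniform in $\beta$. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_r$ is the $L^r$ norm, and $K$ is a generic constant.

For $k\ge1$, let $\alpha(k)$ be the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over $A\in\sigma(\epsilon_n^*,n\le0)$ and $B\in\sigma(\epsilon_n^*,n\ge k)$. Put $\alpha(0)=1$ and $Q(u)=\inf\{x\ge0:\mathbb P(\|\epsilon_0^*\|>x)\le u\}$. Boubacar Maïnassara and Ursu assume

**(A3)** $\ \mathbb E\|\epsilon_0^*\|^{4+2\kappa}<\infty$ and $\sum_k\alpha(k)^{\kappa/(2+\kappa)}<\infty$ for some $\kappa>0$.

We use a fourth-order form of the condition of Doukhan, Massart and Rio (1994):

**(A3′)** $\ \sum_{k\ge0}\int_0^{\alpha(k)}Q^4(u)\,du<\infty$.

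By Hölder's inequality, (A3) implies (A3′).

An *envelope* is a pair of nonincreasing functions $\bar\alpha:\mathbb N\to[0,1]$ and $\bar Q:(0,1]\to[1,\infty)$, with $\bar\alpha(0)=1$ and $\bar\alpha(k)\to0$. Set
$$F(u)=\int_0^u\bar Q^4,\qquad\rho(u)=\sum_{k\ge0}F(u\wedge\bar\alpha(k)).$$
The envelope is *admissible* if $\rho(1)<\infty$. Then $\rho$ is concave, $\rho(u)\ge u$ on $[0,1]$, and $\rho(u)\to0$ as $u\to0$.

Let $\mathcal M$ be the set of pairs $P=(\beta,\text{law of }\epsilon)$ satisfying (A0)–(A2), $\alpha\le\bar\alpha$ and $Q\le\bar Q$. It carries the topology of convergence of $\beta$ and weak convergence of finite-dimensional distributions. We say that $P$ is *strictly inside* the envelope if, for some $c>0$,
$$\alpha(k)<\bar\alpha(k)\ \text{ for all }k\ge1,\qquad Q(u/2)+c\le\bar Q(u)\ \text{ for all }u.$$
Every model satisfying (A0)–(A2) and (A3′) is strictly inside some admissible envelope. Indeed, take $\bar Q(u)=Q(u/2)+1$, and add a sufficiently fast decreasing positive sequence to $(\alpha(k))_{k\ge1}$.

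## 3. Least squares estimation and efficient estimation

### 3.1. The least squares estimator

Let $\hat\beta=(\sum_{t=1}^{Ns}D_t^\top D_t)^{-1}\sum_{t=1}^{Ns}D_t^\top Y_t$ and $\Omega=\sum_{\nu=1}^s\mathbb E D_\nu^\top D_\nu$. Let $\Psi$ be the sum of all autocovariance matrices of the sequence $(\sum_\nu D_{ns+\nu}^\top\epsilon_{ns+\nu})_n$.

**Theorem 3.1.** *(i) Under (A0)–(A2) and (A3′), the series defining $\Psi$ converges absolutely, $\hat\beta\to\beta$ almost surely, and*
$$N^{-1/2}\sum_{t=1}^{Ns}D_t^\top\epsilon_t\overset d\to\mathcal N(0,\Psi),\qquad\sqrt N(\hat\beta-\beta)\overset d\to\mathcal N(0,\Theta),\qquad\Theta=\Omega^{-1}\Psi\Omega^{-1}.$$

*(ii) Consider any non-admissible envelope with $\bar\alpha(1)>0$ and $\int_0^1\bar Q^2<\infty$. For every causal $\beta$, some model in $\mathcal M$ with coefficient $\beta$ makes $\sqrt N(\hat\beta-\beta)$ not tight.*

The proof is in Appendix A.2.

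**Remark 3.1.** Part (i) contains Theorem 3.1 of Boubacar Maïnassara and Ursu (2024a). Four moments suffice for finitely dependent noise, and $\sum\alpha(k)<\infty$ suffices for bounded noise. Part (ii) is an analogue, within white noises, of counterexamples of Doukhan, Massart and Rio (1994) and Bradley (1997).

### 3.2. An estimator using all lags

Put $z_t(0)=1$ and $z_t(k)=\epsilon_{t-k}$ for $k\ge1$. Stacking over the $s$ dates $t$ of cycle $n$, define
$$U_n(k)=\big(z_t(k)\otimes\epsilon_t\big)_t,\qquad G(k)=\big(\mathbb E[z_t(k)\otimes D_t]\big)_t.$$
By (A0) and (2), $\mathbb EU_n(k)=0$, $G(0)=0$ and $\|G(k)\|\le K\lambda^k$.

Let $U_{n,m}$ and $G_m$ stack these blocks for $0\le k\le m$, and let $V_m=\sum_{h\in\mathbb Z}\mathbb E[U_{0,m}U_{h,m}^\top]$. Write $U_n,G,V$ for the infinite arrays. For $m\ge p$, set
$$W_m=V_m+m^{-1}I,\qquad\Theta_m=(G_m^\top W_m^{-1}G_m)^{-1}.$$
Appendix A.1 shows that $\Theta_m$ decreases to a possibly singular limit $\Theta_*$, and that
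$$c^\top\Theta_*c=\inf\{a^\top Va:\ a\text{ finitely supported},\ G^\top a=c\}.\tag{3}$$

To construct the estimator, replace the innovations by the LS residuals in $z_t(k)$ and $U_{n,m}$. This gives $\hat z_t(k)$ and $\hat U_{n,m}$. Let $\hat r$ and $\hat G$ be the averages, over $n=m,\dots,N-1$, of $\hat U_{n,m}$ and of the stacked matrices $\hat z_t(k)\otimes D_t$.

Form $B=\lfloor(N-m)/b\rfloor$ consecutive batches of $b=\lfloor N^{1/5}\rfloor$ cycles. Let $\hat S_j$ be $b^{-1/2}$ times the sum of $\hat U_{n,m}$ over batch $j$. Define
$$\hat W=\frac1B\sum_{j=1}^B\hat S_j\hat S_j^\top+\frac1mI,\qquad\hat\Theta_*=(\hat G^\top\hat W^{-1}\hat G)^{-1},\qquad\tilde\beta=\hat\beta+\hat\Theta_*\hat G^\top\hat W^{-1}\hat r.\tag{4}$$
Estimators are defined arbitrarily when an inverse does not exist. The batch variance is that of Carlstein (1986). Regularizing the weight follows an idea of Carrasco and Florens (2000).

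**Theorem 3.2.** *Let the envelope be admissible, and choose $m=m_N$ so that*
$$m_N\to\infty,\qquad m_N^9\,\rho(N^{-1/10})\to0.\tag{5}$$
*Then, for every $P\in\mathcal M$,*
$$\sqrt N(\tilde\beta-\beta)\overset d\to\mathcal N(0,\Theta_*)\qquad\text{and}\qquad\Theta_*\preceq\Theta.$$

The proof is in Appendix A.3.

**Remark 3.2.** A sequence satisfying (5) always exists. Suppose that $\mathbb E\|\epsilon_0^*\|^r<\infty$ and $\alpha(k)=O(k^{-a})$, with $r>4$ and $a>r/(r-4)$. These are the polynomial rates allowed by (A3). One can then take $\rho(u)=O(u^{1-4/r-1/a})$, so $m_N=\lceil\log N\rceil$ works without knowledge of $r$ or $a$.

### 3.3. A lower bound for all estimators

Consider the condition

**(A4)** $\ \sup_{j\ge0}\sum_{k\ge0}\sum_{h\in\mathbb Z}\|\mathbb E[U_0(j)U_h(k)^\top]\|<\infty$.

It holds if the third and fourth cumulants of the noise are absolutely summable. It also holds if $\sum_k(k+1)\int_0^{\alpha(k)}Q^4<\infty$; see Appendix A.1. In particular, it covers every geometrically mixing noise satisfying (A3).

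The noise is *symmetric* if the processes $\epsilon$ and $-\epsilon$ have the same law. A loss $L\ge0$ is *subconvex* if its sublevel sets are closed, convex and symmetric.

**Theorem 3.3.** *Let the envelope be admissible and let $P\in\mathcal M$. Below, $\mathcal V$ denotes a neighbourhood of $P$ in $\mathcal M$, $\beta'$ is the coefficient of $P'$, and $\Theta_*$ is evaluated at $P$.*

*(i) Suppose that $P$ is strictly inside the envelope, and that its noise satisfies (A4) or is symmetric. For every estimator sequence $T_N$, every $\mathcal V$ and every subconvex $L$,*
$$\liminf_{N\to\infty}\ \sup_{P'\in\mathcal V}\mathbb E_{P'}L\big(\sqrt N(T_N-\beta')\big)\ge\mathbb EL(Z_*),\qquad Z_*\sim\mathcal N(0,\Theta_*).$$

*(ii) Under (5), for every vector $c$ and every $C<\infty$,*
$$\inf_{\mathcal V}\ \limsup_{N\to\infty}\ \sup_{P'\in\mathcal V}\mathbb E_{P'}\big[C\wedge N\{c^\top(\tilde\beta-\beta')\}^2\big]\le c^\top\Theta_*c.$$

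Part (ii) is proved in Appendix A.3 and part (i) in Appendix A.4. Under the assumptions of (i), letting $C\to\infty$ shows that $c^\top\Theta_*c$ is the exact local asymptotic minimax variance, and that $\tilde\beta$ attains it for all $c$ at once.

**Remark 3.3.** The case $s=1$ gives the bound for weak VAR models. If the $\epsilon_t$ are independent, $V$ is block diagonal and $\Theta_*$ reduces to the LS variance of Ursu and Duchesne (2009).

**Remark 3.4.** Constraints $\beta=R\xi+\beta_0$, with $R$ of full column rank, may be imposed within or across seasons. Write (1) as $Y_t-D_t\beta_0=D_tR\xi+\epsilon_t$. The proofs of Theorems 3.1(i), 3.2 and 3.3 then apply with $D_tR$ in place of $D_t$.

### 3.4. Examples of analytic computation of $\Theta$ and $\Theta_*$

Both noises below are finitely dependent, so (A4) holds.

**Example 1.** Take $d=s=p=1$ with coefficient $\phi$. Let $\epsilon_t=\eta_t\eta_{t-1}\cdots\eta_{t-r}$ with iid standard normal $\eta_t$. This is the scalar form of the noise used by Boubacar Maïnassara and Ursu (2024a). The matrix $V$ is diagonal, with entries $v_k=3^{(r+1-k)_+}$ for $k\ge1$, and $G(k)=\phi^{k-1}$. Hence
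$$\Theta=(1-\phi^2)^2\sum_{k\ge1}\phi^{2k-2}v_k,\qquad\Theta_*=\Big(\sum_{k\ge1}\phi^{2k-2}/v_k\Big)^{-1}.$$
This is the diagonal situation of Kuersteiner (2002). For $r=2$ and $\phi^2=1/2$, we get $\Theta=11/4$ and $\Theta_*=9/7$. In general $\Theta/\Theta_*\ge(1-\phi^2)(3\phi^2)^r$, which is unbounded in $r$ when $\phi^2>1/3$.

**Example 2.** Take $d=p=1$, $s=2$ and $\beta=0$. With iid uniform signs $\zeta_n$, put $\epsilon_{2n+1}=\zeta_n$ and $\epsilon_{2n+2}=\zeta_n\zeta_{n+1}$. This white noise is not a martingale difference. Here $G(1)=I_2$ and $U_n(1)=(\zeta_{n-1},\zeta_{n+1})^\top$. Subtracting the coordinate $\zeta_n$ of $U_n(0)$ makes both components telescope. By (3),
$$\Theta=\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad\Theta_*=0.$$
Thus $\tilde\beta-\beta=o_{\mathbb P}(N^{-1/2})$, while each LS coefficient has asymptotic variance one.

## 4. Estimating the asymptotic variance and testing linear restrictions

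The matrix $\hat\Theta_*$ in (4) supplies standard errors.

**Corollary 4.1.** *Under the assumptions of Theorem 3.2, $\hat\Theta_*\to\Theta_*$ in probability. If $R_0$ has $s_0$ rows and $R_0\Theta_*R_0^\top$ is nonsingular, then under $H_0:R_0\beta=r_0$,*
$$N(R_0\tilde\beta-r_0)^\top(R_0\hat\Theta_*R_0^\top)^{-1}(R_0\tilde\beta-r_0)\overset d\to\chi^2_{s_0}.$$

The proof is in Appendix A.3.

## 5. Conclusions

Least squares leaves unused some of the information contained in the white noise assumption. Estimator (4) uses it under (A3′) alone, and reaches the variance $\Theta_*$. At every model strictly inside the envelope whose noise is symmetric or satisfies (A4), no estimator has a smaller local minimax variance.

Two questions remain open. We have not proved the lower bound for asymmetric noises that violate (A4). Also, at the boundary of (A3′), our choice of $m_N$ depends on the envelope.

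## Appendix A. Proofs of the main results

Except in the proof of Theorem 3.1(ii), an admissible envelope is fixed.

### A.1. Preliminaries

**◇ Step 1: a covariance inequality.**

Let $Q_X$ be the upper quantile function of $|X|$, and set
$$\|X\|_{r,u}^r=\int_0^uQ_X^r=\sup\{\mathbb E[|X|^rw]:0\le w\le1,\ \mathbb Ew\le u\}.$$
The second expression shows that these norms satisfy Hölder's inequality. Rio (1993) proved that $|\operatorname{cov}(X,X')|\le2\int_0^{2u}Q_XQ_{X'}$ when the mixing coefficient between $X$ and $X'$ is at most $u$. For conjugate exponents $r,r'$, it follows that
$$|\operatorname{cov}(X,X')|\le4\|X\|_{r,u}\|X'\|_{r',u}.\tag{6}$$

Every noise coordinate, and the constant 1, satisfies $\|\cdot\|_{4,u}^4\le F(u)$. Let $X$ and $X'$ be products of noise coordinates from cycles $\le n$ and $\ge n+k$ respectively, with at most four factors in total. Then
$$|\operatorname{cov}(X,X')|\le4F(\bar\alpha(k)).\tag{7}$$
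The bound with $k=0$ requires no separation.

**◇ Step 2: sums of monomials.**

A *monomial of range $m\ge1$* is a fixed coordinate, or a product of two fixed coordinates, of $(\epsilon^*_{n-m},\dots,\epsilon^*_n)$. For two such sequences $x_n,y_n$, inequality (7) gives
$$|\operatorname{cov}(x_0,y_h)|\le4F\big(\bar\alpha((|h|-m)_+)\big),\qquad\sum_h|\operatorname{cov}(x_0,y_h)|\le Km.\tag{8}$$
Moreover, for every $\ell\ge1$,
$$\Big|\frac1\ell\operatorname{cov}\Big(\sum_{n=1}^\ell x_n,\sum_{n=1}^\ell y_n\Big)-\sum_h\operatorname{cov}(x_0,y_h)\Big|\le K\Big\{\frac{m^2}\ell+\rho(\ell^{-1/2})\Big\}.\tag{9}$$
Indeed, the left side is at most $\sum_h(1\wedge|h|/\ell)|\operatorname{cov}(x_0,y_h)|$. Put $j=\lceil\sqrt\ell\rceil$. The terms with $|h|\le m+j$ contribute at most $K(m^2+j)/\ell$. The others contribute at most $8\rho(\bar\alpha(j))$. Since $\bar\alpha$ is summable and nonincreasing, $\bar\alpha(j)\le K/j$, and concavity of $\rho$ gives (9).

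The bound $Q\le\bar Q$ makes fourth powers uniformly integrable. Together with (2) and (8), this shows that $\Omega$, $G_m$ and $V_m$ are continuous on $\mathcal M$.

**◇ Step 3: the matrices $\Theta_m$.**

Suppose that $G_p\theta=0$, and write $D_t\theta=\sum_j\Delta_j(\nu)Y_{t-j}$. Then $\mathbb E[(D_t\theta)\epsilon_{t-k}^\top]=0$ for $k\le p$. Taking $k=1,\dots,p(\nu)$ in turn gives $\Delta_k(\nu)=0$, by causality and (A0). So $G_m$ has full column rank for $m\ge p$, and $\Omega$ is nonsingular.

Put $A_m=\Theta_mG_m^\top W_m^{-1}$, so that $A_mG_m=I$ and $A_mW_mA_m^\top=\Theta_m$. For $p\le j\le m$, pad $A_j$ with zeros. Then
$$0\preceq(A_j-A_m)W_m(A_j-A_m)^\top=A_jW_mA_j^\top-\Theta_m\preceq\Theta_j-\Theta_m.\tag{10}$$
Hence $\Theta_m$ decreases to a limit $\Theta_*$.

If $a$ is finitely supported and $G^\top a=c$, the Cauchy–Schwarz inequality gives $c^\top\Theta_mc\le a^\top Va+\|a\|^2/m$ for large $m$. Conversely, $a=A_m^\top c$ satisfies $G^\top a=c$ and $a^\top Va\le c^\top\Theta_mc$. This proves (3).

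**◇ Step 4: sufficient conditions for (A4).**

An entry of $\mathbb E[U_0(j)U_h(k)^\top]$ is a moment of noise coordinates at dates $t,t-j,t',t'-k$, where lag zero contributes a single factor. Call the entry *exceptional* if $(t,j)=(t',k)$. For each $j$ there are boundedly many exceptional entries, and they are bounded. By (A0), every other entry equals the corresponding cumulant. So summable cumulants imply (A4).

For the second criterion, use the envelope $(\alpha,Q\vee1)$. Split a non-exceptional product at the largest gap between its dates. This gap is at least $(k\vee|h|)/3$, and one of the two groups has mean zero. By (7), the entry is at most $4F(\alpha(\lfloor(k\vee|h|)/(3s)\rfloor))$ in absolute value. The sum over $k,h$ is at most $K\sum_i(i+1)F(\alpha(i))<\infty$.

### A.2. Proof of Theorem 3.1

**◇ Step 1: asymptotic normality.**

We use the theorem of Doukhan, Massart and Rio (1994). If a centered, strictly stationary, strongly mixing real sequence $(X_n)$ satisfies $\sum_{k\ge0}\int_0^{\alpha_X(k)}Q_{X_0}^2<\infty$, then $N^{-1/2}\sum_{n<N}X_n$ converges in law to $\mathcal N(0,\sum_h\mathbb EX_0X_h)$.

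For fixed $m$ and $a$, the sequence $a^\top U_{n,m}$ has mixing coefficients at most $\bar\alpha((k-m)_+)$, and $\|a^\top U_{0,m}\|_{2,u}^2=O(F(u))$. Therefore
$$N^{-1/2}\sum_{n=0}^{N-1}U_{n,m}\overset d\to\mathcal N(0,V_m).\tag{11}$$

By (2), there are periodic matrices $\Lambda_{t,k}=O(\lambda^k)$ with $D_t^\top v=\sum_{k\ge1}\Lambda_{t,k}(\epsilon_{t-k}\otimes v)$ for all $v$. Apply this to $v=\epsilon_t$, and then to the columns of $D_t$. Grouping the seasons gives
$$\sum_\nu D_{ns+\nu}^\top\epsilon_{ns+\nu}=\sum_{k\ge1}\Lambda(k)U_n(k),\qquad\sum_{k\ge1}\Lambda(k)G(k)=\Omega.\tag{12}$$
By (8), the series for $\Psi$ is dominated by $K\sum_{j,k}\lambda^{j+k}(j\vee k)$. Also, the lags $k>m$ contribute at most $K\sum_{k>m}\lambda^k\sqrt k$ to the $L^2$ norm of $N^{-1/2}\sum_tD_t^\top\epsilon_t$, uniformly in $N$. Letting $N\to\infty$ in (11) and then $m\to\infty$ gives the limit $\mathcal N(0,\Psi)$.

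The ergodic theorem gives $N^{-1}\sum_tD_t^\top D_t\to\Omega$ and $N^{-1}\sum_tD_t^\top\epsilon_t\to0$ almost surely. Part (i) follows.

Finally, apply (3) to the truncations of $a(k)=\Lambda(k)^\top\Omega^{-1}c$, with $a(0)=0$. By (12), the limit is $c^\top\Theta_*c\le c^\top\Theta c$.

**◇ Step 2: a noise for part (ii).**

Let $\ell(u)=\#\{k\ge0:\bar\alpha(k)>u\}$, so that $\int_0^{\bar\alpha(1)}\ell\bar Q^4=\infty$. Put $c=1/(3s)$. Let $\Pi$ be a Poisson process on $\mathbb Z\times(0,\bar\alpha(1))$ with intensity $c\,du/\ell(u)$ at each integer.

A point $(i,u)$ covers $\lfloor\ell(u)/2\rfloor$ consecutive pairs of dates, starting at $i$. Give the point a sign $Z$, and give each of its pairs a sign $\zeta$. All signs are independent and uniform. On a pair, the point proposes the two values $\bar Q(u)\zeta$ and $\bar Q(u)\zeta Z$.

The covering point with the smallest mark $u$ wins date $t$, and $x_t$ is its proposal. If no point covers $t$, set $x_t=0$. Let $\epsilon_t$ be $(ds)^{-1/2}$ times the vector formed by $x_t$ and $d-1$ further independent signs.

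The expected number of points with mark below $u$ that cover a given date is at most $cu$. Hence $\mathbb P(|x_t|>\bar Q(u))\le cu$, which gives $Q\le\bar Q$ and finite variance. Given $\Pi$, the nonzero coordinates are multiples of distinct nonconstant products of signs. So (A0) holds.

A point covering both a date $\le0$ and a date $\ge k$ has $\ell(u)>k$, that is, $u<\bar\alpha(k)$. Such a point exists with probability at most $c\bar\alpha(k)$. Deleting all such points makes the two sides independent. Thus $\alpha(k)\le3c\bar\alpha(k)\le\bar\alpha(k)$, and (A2) holds.

**◇ Step 3: failure of tightness.**

Let $\Xi_N=\sum_{t=1}^{Ns}\epsilon_{t,1}Y_{t-1,1}$, where the second index denotes the first coordinate. Given $\Pi$, this is a uniformly convergent series of products of at most four signs.

Consider a point whose covered dates lie in $[1,Ns]$. Let $v$ be the number of pairs on which it wins both dates. The coefficient of its sign $Z$ in $\Xi_N$ is $\bar Q(u)^2v/(ds)$. Given the point, each pair is won with probability at least $1-2c\ge1/3$, so $\mathbb Ev\ge\ell(u)/9$. Mecke's formula gives
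$$\mathbb E\sum_{(0,u)\in\Pi}\bar Q(u)^4v^2\ge\frac c{81}\int_0^{\bar\alpha(1)}\ell\bar Q^4=\infty.$$
Apply the ergodic theorem to the points with $u>u_0$, and let $u_0\downarrow0$. By Parseval's identity, $N^{-1}\mathbb E[\Xi_N^2\mid\Pi]\to\infty$ almost surely.

A polynomial $\Xi$ of degree at most four in independent signs satisfies $\mathbb E\Xi^4\le9^4(\mathbb E\Xi^2)^2$ (Bonami, 1970). The Paley–Zygmund inequality then gives
$$\mathbb P\big(\Xi_N^2\ge\tfrac12\mathbb E[\Xi_N^2\mid\Pi]\ \big|\ \Pi\big)\ge9^{-4}/4.$$
So $N^{-1/2}\Xi_N$ is not tight. It is a sum of coordinates of $(N^{-1}\sum_tD_t^\top D_t)\sqrt N(\hat\beta-\beta)$, whose first factor converges. This proves (ii). ∎

### A.3. Proofs of Theorem 3.2, Theorem 3.3(ii) and Corollary 4.1

Fix a neighbourhood of $P$ on which (2) is uniform and $\Omega^{-1}$ and $\Theta_p$ are bounded. All stochastic orders below are uniform on it, with population quantities evaluated at the law generating the data.

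Write $m=m_N$, $N'=N-m$ and $\rho_N=\rho(N^{-1/10})$. Condition (5) implies $m^9=o(N^{1/10})$. Let $\bar U$ be the average of $U_{n,m}$ over $m\le n<N$.

**◇ Step 1: the effect of using residuals.**

By (2) and (8), both $N^{-1}\sum_tD_t^\top D_t-\Omega$ and $N^{-1}\sum_tD_t^\top\epsilon_t$ have $L^2$ norm $O(N^{-1/2})$. Hence $\hat\beta-\beta=O_{\mathbb P}(N^{-1/2})$.

The same bounds apply to the averages of $z_t(k)\otimes D_t$ and of $D_{t-k}\otimes\epsilon_t$, for $k\le m$. Each entry has standard deviation at most $K\sqrt{m/N}$, and the latter averages are centered. Since $\hat\epsilon_t=\epsilon_t-D_t(\hat\beta-\beta)$, we obtain
$$\|\hat G-G_m\|=O_{\mathbb P}(mN^{-1/2}),\qquad\|\hat r-\bar U+\hat G(\hat\beta-\beta)\|=O_{\mathbb P}(m/N).\tag{13}$$

Let $S_j$ be the version of $\hat S_j$ computed from the true innovations. Bounded fourth moments show that the average of $\|\hat U_{n,m}-U_{n,m}\|^2$ is $O_{\mathbb P}(m/N)$. Therefore
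$$B^{-1}\sum_j\|\hat S_j-S_j\|^2=O_{\mathbb P}(bm/N).$$
By (8), $B^{-1}\sum_j\|S_j\|^2=O_{\mathbb P}(m^2)$. So replacing $\hat S_j$ by $S_j$ changes $\hat W$ by $O_{\mathbb P}(m^{3/2}N^{-2/5})$.

**◇ Step 2: the weight matrix.**

Put $u=N^{-1/10}$. Split each coordinate $x_n$ of $U_{n,m}$ into $x_n1\{|x_n|\le\bar Q(u)^2\}$ and a remainder.

The remainder is nonzero with probability at most $2u$, so its squared norm $\|\cdot\|_{2,v}^2$ is at most $F(v\wedge2u)$. Center both parts. By (6), the normalized batch sum of the remainder has variance at most $Km\rho_N$. Discarding the remainders therefore changes each entry of $S_jS_j^\top$ by at most $Km\rho_N^{1/2}$ in $L^1$.

The truncated entries are bounded by $Kb\bar Q(u)^4\le Kb/u$. Since $m\le b$ eventually, their mixing coefficient at batch distance $h$ is at most $\bar\alpha((h-2)_+)$. Their averages thus have standard deviation at most $K(b/u)B^{-1/2}\le KN^{-1/10}$.

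By (9), each entry of $\mathbb ES_jS_j^\top-V_m$ is $O(m^2/b+\rho_N)$. Summing these bounds over the $O(m^2)$ entries yields
$$\|\hat W-W_m\|=O_{\mathbb P}(m^3\rho_N^{1/2}).\tag{14}$$
Inequality (9) also gives $\|\operatorname{var}(\sqrt{N'}\bar U)-V_m\|\le Km(m^2/N+\rho_N)=o(1/m)$. Consequently, for large $N$,
$$\operatorname{var}(\sqrt{N'}\bar U)\preceq W_m.\tag{15}$$

**◇ Step 3: linearization.**

Set
$$\Gamma=W_m^{-1/2}G_m\Theta_m^{1/2},\qquad\hat\Gamma=W_m^{-1/2}\hat G\Theta_m^{1/2},\qquad\check W=W_m^{-1/2}\hat WW_m^{-1/2}.$$
We have $\Gamma^\top\Gamma=I$, $\|W_m^{-1}\|\le m$ and $\Theta_m\preceq\Theta_p$. By (13) and (14), both $\hat\Gamma-\Gamma$ and $\check W-I$ are $O_{\mathbb P}(m^4\rho_N^{1/2})=o_{\mathbb P}(1)$ in norm.

With $\hat A=\hat\Theta_*\hat G^\top\hat W^{-1}$, it follows that
$$\hat\Theta_*=\Theta_m^{1/2}(\hat\Gamma^\top\check W^{-1}\hat\Gamma)^{-1}\Theta_m^{1/2}=\Theta_m+o_{\mathbb P}(1),\tag{16}$$
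$$\hat AW_m^{1/2}=\Theta_m^{1/2}(\hat\Gamma^\top\check W^{-1}\hat\Gamma)^{-1}\hat\Gamma^\top\check W^{-1}=A_mW_m^{1/2}+O_{\mathbb P}(m^4\rho_N^{1/2}).$$
In particular $\|\hat A\|=O_{\mathbb P}(\sqrt m)$. By (15), $\|W_m^{-1/2}\sqrt{N'}\bar U\|=O_{\mathbb P}(\sqrt m)$. Using $\hat A\hat G=I$ and (13), we obtain
$$\sqrt{N'}(\tilde\beta-\beta)=A_m\sqrt{N'}\bar U+O_{\mathbb P}\big(m^{9/2}\rho_N^{1/2}+m^{3/2}N^{-1/2}\big).\tag{17}$$
The remainder is $o_{\mathbb P}(1)$ by (5).

**◇ Step 4: conclusion.**

Fix $j\ge p$. By (10) and (15), the variance of $(A_m-A_j)\sqrt{N'}\bar U$ is eventually at most $\Theta_j-\Theta_*$. By (11), $A_j\sqrt{N'}\bar U$ has a centered normal limit, whose variance lies between $\Theta_*$ and $\Theta_j$ by (3). Letting $j\to\infty$ proves Theorem 3.2. Corollary 4.1 follows from (16) and Slutsky's theorem.

Under $P'$, the leading term of (17) has variance at most $\Theta_m(P')\preceq\Theta_j(P')$. For small $\mathcal V$, the upper limit in Theorem 3.3(ii) is therefore at most $\sup_{P'\in\mathcal V}c^\top\Theta_j(P')c$. Shrink $\mathcal V$, use the continuity of $\Theta_j$, and let $j\to\infty$. ∎

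### A.4. Proof of Theorem 3.3(i)

Steps 1 to 6 assume (A4). We smooth the noise, restart it at random dates, and tilt the resulting blocks in directions that preserve whiteness. Passing to nearby tractable laws is Chamberlain's (1987) strategy. The geometric blocks are borrowed from the stationary bootstrap of Politis and Romano (1994).

**◇ Step 1: one smoothed block.**

Let $\eta_t$ be $\Sigma(\nu)^{1/2}$ times a vector of iid variables with density proportional to $(15-x^2)_+^6$. These variables are bounded and have mean zero and variance one. Take the $\eta_t$ independent of one another and of $\epsilon$. For $0<\sigma\le1$, put $e_t=\epsilon_t+\sigma\eta_t$.

Let $f_\ell$ be the density of $e=(e_1,\dots,e_{\ell s})$, and let $\chi$ be the density of the corresponding vector $\sigma\eta$. We have $\|\nabla\chi\|\le K_{\ell,\sigma}\chi^{5/6}$. Jensen's inequality transfers this bound to $f_\ell$, so $\sqrt{f_\ell}$ is continuously differentiable.

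Write $\varphi=(\varphi_t)_t=-\nabla f_\ell/f_\ell$. Then $\varphi(e)=\mathbb E[-(\nabla\chi/\chi)(\sigma\eta)\mid e]$, which gives $\|\varphi_t\|_4\le K/\sigma$ uniformly in $t$ and $\ell$. Integration by parts in $\eta$ gives $\mathbb E[H\varphi]=\mathbb E\nabla H$ for polynomials $H(e)$ of degree at most three.

Define
$$D_t^{\rm in}=\sum_{k=1}^{t-1}\mathcal C_{t,k}(e_{t-k}),\qquad\mathcal S_\ell=\sum_{t=1}^{\ell s}(D_t^{\rm in})^\top\varphi_t.$$
Then $\|\mathcal S_\ell\|_2\le K\ell/\sigma$. Since $D_t^{\rm in}$ involves only dates before $t$, integration by parts and whiteness give, for $1\le k<t\le\ell s$,
$$\mathbb E\mathcal S_\ell=0,\qquad\mathbb E[e_t\mathcal S_\ell^\top]=0,\qquad\mathbb E[(e_{t-k}\otimes e_t)\mathcal S_\ell^\top]=(1+\sigma^2)\,\mathbb E[\epsilon_{t-k}\otimes D_t].\tag{18}$$
The last expectation is under the original model $P$.

Let $\mathcal H_\ell$ be the span of the coordinates of all $e_t$ and $e_{t-k}\otimes e_t$, $k\ge1$, within the block. Let $\mathcal R_\ell$ be the coordinatewise $L^2$ projection of $\mathcal S_\ell$ on $\mathcal H_\ell$, and put $\mathcal I_\ell=\mathbb E\mathcal R_\ell\mathcal R_\ell^\top$.

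**◇ Step 2: the information in long blocks.**

We claim that
$$\limsup_{\ell\to\infty}\ell^{-1}\|\Theta_*^{1/2}\mathcal I_\ell\Theta_*^{1/2}\|\le(1+\sigma^2)^2.\tag{19}$$
By duality, the quantity under the upper limit is the supremum of $c^\top\Theta_*c$ over the vectors $c=\ell^{-1}\mathbb E[\mathcal S_\ell H]$ with $H\in\mathcal H_\ell$ and $\mathbb EH^2\le\ell$.

Take any sequence of such polynomials $H_\ell$, with $\ell\to\infty$, and associated vectors $c_\ell$. Write $H_\ell=\sum_{n=0}^{\ell-1}a_{n,\ell}^\top U_n^e$. Here $U_n^e$ is formed from $e$, and products leaving the block have coefficient zero.

The conditional expectation $\mathbb E[H_\ell\mid\eta]$ is the same polynomial evaluated at $\sigma\eta$. Its terms at distinct dates or pairs of dates are orthogonal, with variance matrices bounded below. Jensen's inequality therefore gives
$$\ell^{-1}\sum_n\|a_{n,\ell}\|^2\le K\sigma^{-4}.\tag{20}$$
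So, along a subsequence, $\bar a_\ell=\ell^{-1}\sum_na_{n,\ell}$ converges weakly to a square-summable sequence $a$. By (18),
$$c_\ell=(1+\sigma^2)G^\top\bar a_\ell\to(1+\sigma^2)G^\top a.$$

Fix a finitely supported $a'$, and form $H'_\ell=\sum_{n=0}^{\ell-1}a'^\top U_n$ from the original noise. Conditioning on $\epsilon$ gives
$$\mathbb E[H_\ell H'_\ell]=\sum_na_{n,\ell}^\top v_{n,\ell},\qquad v_{n,\ell}=\sum_{n'=0}^{\ell-1}\mathbb E[U_nU_{n'}^\top]a'.$$
By (A4), $\sum_h\|\mathbb E[U_0U_h^\top]a'\|<\infty$. Hence $\ell^{-1}\sum_n\|v_{n,\ell}-Va'\|^2\to0$. Together with (20), this yields $\ell^{-1}\mathbb E[H_\ell H_\ell']\to a^\top Va'$. The Cauchy–Schwarz inequality now gives
$$a^\top Va'\le(a'^\top Va')^{1/2}.$$

By (A4) and Schur's test, $V$ is a bounded operator on square-summable sequences. Letting $a'\to a$ gives $a^\top Va\le1$. Applying (3) to truncations of $a$ then gives $(G^\top a)^\top\Theta_*(G^\top a)\le1$. This proves (19).

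**◇ Step 3: a parametric family.**

Fix $\tau\in(0,1)$ and put $w_\ell=\tau^2(1-\tau)^{\ell-1}$. Then $\sum w_\ell=\tau$ and $\sum\ell w_\ell=1$.

The coordinates of $\mathcal R_\ell-\mathcal S_\ell$ are orthogonal to $\mathbb R\oplus\mathcal H_\ell$. A dense linear subspace of a Hilbert space meets every closed subspace of finite codimension in a dense subset of that subspace. Thus $\mathcal R_\ell-\mathcal S_\ell$ can be approximated in $L^2$ by smooth, compactly supported functions $g_\ell$ that are exactly orthogonal to $\mathbb R\oplus\mathcal H_\ell$.

Since $\sum w_\ell\ell^2<\infty$, we can choose $M$ and such functions, with $g_\ell=0$ for $\ell>M$, so that
$$\sum_\ell w_\ell\big\|\mathbb E(\mathcal S_\ell+g_\ell)(\mathcal S_\ell+g_\ell)^\top-\mathcal I_\ell\big\|\le\tau.\tag{21}$$

Cut each boundary between cycles independently with probability $\tau$, and call the pattern of cuts $\omega$. Given $\omega$, draw the noise independently on the resulting blocks. On a block of $\ell$ cycles, use the density
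$$f_\ell(e)\{1+\theta^\top g_\ell(e)\}.$$
Restrict $\theta$ so that $|\theta^\top g_\ell|\le1/2$ and $\beta+\theta$ is causal. Let $P_\theta$ be the model with this noise and coefficient $\beta+\theta$.

**◇ Step 4: the family lies in $\mathcal M$.**

The noise is stationary across cycles. Orthogonality of $g_\ell$ makes it centered and uncorrelated within each block, and distinct blocks are conditionally independent. It is therefore white at every lag. Its variances are at least $\Sigma(\nu)/2$. Its quantile function is at most $Q(u/2)+K\sigma$, which is at most $\bar Q(u)$ for small $\sigma$.

Let $A$ and $A'$ be events of the noise in cycles $\le0$ and $\ge k$ respectively. Remove the tilt from the blocks containing cycles $0$ and $k$. This changes the law by $O(\|\theta\|)$ in total variation.

For the modified law, at most one block meets both sides. Hence $|\operatorname{cov}(1_A,1_{A'}\mid\omega)|\le\alpha(k)$, because independent randomization on the two sides does not increase a mixing coefficient. By stationarity of the original noise, $\mathbb P(A\mid\omega)$ depends only on cuts between cycles $\le0$. Likewise, $\mathbb P(A'\mid\omega)$ depends only on cuts between cycles $\ge k$. These two variables are independent, so
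$$\alpha_\theta(k)\le\alpha(k)+O(\|\theta\|).$$

For $k>2M$, no modification is needed. A block meeting both sides is then untilted. The two conditional probabilities involve at most $M$ further boundaries each, so they remain independent. Thus $\alpha_\theta(k)\le\alpha(k)$ for $k>2M$.

Since $P$ is strictly inside the envelope, $\alpha_\theta\le\bar\alpha$ for small $\theta$. Mixing implies ergodicity, so $P_\theta\in\mathcal M$. Moreover $P_\theta\to P_0$ as $\theta\to0$, and $P_0\to P$ as $\sigma,\tau\to0$.

**◇ Step 5: local asymptotic normality.**

We enlarge the experiment, which can only reduce the minimax risk. Let $t_0\ge0$ be the date just before the first block that starts at a cycle $n\ge0$. Reveal the *initial data* $(\omega,Y_{1-p},\dots,Y_{t_0})$, and reveal $Y$ on every block starting at a cycle in $\{0,\dots,N-1\}$.

*The initial data.* Their law is continuous in total variation at $\theta=0$. To see this, fix $\omega$ and remove the tilt from the finitely many blocks meeting $[1-p,t_0]$. The observed vector then has the form $L_\theta\sigma\eta+X_\theta$, where $\eta$ is restricted to these dates. The matrix $L_\theta$ is unit triangular and continuous in $\theta$. The vector $X_\theta$ is independent of this $\eta$, and converges in law to $X_0$ by geometric decay and bounded second moments. The density of $L_\theta\sigma\eta$ converges in $L^1$, and translations are continuous in $L^1$. So the convolution converges in total variation. Integrating over $\omega$ proves the claim.

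*One block.* Consider a block of length $\ell$, with dates renumbered from 1, preceded by the $p$ observations $z$. Its conditional density is
$$\pi_\theta(y\mid z,\ell)=f_\ell(e^\theta)\{1+\theta^\top g_\ell(e^\theta)\},\qquad e^\theta_t=y_t-D_t(\beta+\theta),$$
because the change of variables is unit triangular. At $\theta=0$, write $D_t=D_t^{\rm in}+D_t^{\rm out}$. The second term is linear in $z$, with norm at most $K\lambda^t\|z\|$. The score at zero is
$$\mathcal S_\ell+g_\ell+\sum_t(D_t^{\rm out})^\top\varphi_t.\tag{22}$$

By Lemma 7.6 of van der Vaart (1998), a family is differentiable in quadratic mean if its root density is continuously differentiable in $\theta$ and its information matrix is finite and continuous. Apply this with $(z,\ell)$ distributed as under $P_0$. The first condition follows from Step 1. For the second, change variables to $e=e^\theta$. The score becomes
$$\sum_tD_t^\top\varphi_t+\frac{g_\ell-\sum_tD_t^\top\nabla_t(\theta^\top g_\ell)}{1+\theta^\top g_\ell}.$$
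Here $D_t$ is continuous in $\theta$, and $\|D_t\|\le K(\|z\|+\sum_u\|e_u\|)$ for small $\theta$. The score is therefore dominated by a variable with $L^2$ norm $O(\ell^2)$. Since $\sum w_\ell\ell^4<\infty$, dominated convergence gives continuity of the information.

*The full sample.* Let $\Delta_n$ be the score (22) of the block starting at cycle $n$, and zero if there is none. Let $\mathcal G_n$ be generated by $\omega$ and the blocks starting at cycles $\le n$. Under $P_0$, $(\Delta_n)$ is a stationary, square-integrable martingale difference sequence. It is ergodic, since the construction can be realized as a factor of an iid sequence. By the central limit theorem for such sequences (Billingsley, 1961),
$$N^{-1/2}\sum_{n=0}^{N-1}\Delta_n\overset d\to\mathcal N(0,\mathcal J),\qquad\mathcal J=\mathbb E\Delta_0\Delta_0^\top.$$

For $\theta=h/\sqrt N$, put $\xi_n=(\pi_\theta/\pi_0)^{1/2}-1$ on the block starting at $n$, and $\xi_n=0$ if there is none. Differentiability in quadratic mean gives $\mathbb E\{\xi_n-h^\top\Delta_n/(2\sqrt N)\}^2=o(1/N)$. It also gives
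$$\mathbb E[\xi_n\mid\mathcal G_{n-1}]=-\tfrac12\int(\sqrt{\pi_\theta}-\sqrt{\pi_0})^2\,dy=-\frac{\mathbb E[(h^\top\Delta_n)^2\mid\mathcal G_{n-1}]}{8N}+o_{L^1}(1/N).$$
Martingale orthogonality and the ergodic theorem now yield
$$\sum_n\xi_n=\frac{h^\top\sum_n\Delta_n}{2\sqrt N}-\frac{h^\top\mathcal Jh}8+o_{\mathbb P}(1),\qquad\sum_n\xi_n^2=\frac{h^\top\mathcal Jh}4+o_{\mathbb P}(1),$$
and $\max_n|\xi_n|=o_{\mathbb P}(1)$. The initial data contribute $o_{\mathbb P}(1)$ to the log-likelihood ratio. That ratio therefore equals
$$2\sum_n\log(1+\xi_n)+o_{\mathbb P}(1)=N^{-1/2}h^\top\sum_n\Delta_n-\tfrac12h^\top\mathcal Jh+o_{\mathbb P}(1).\tag{23}$$

**◇ Step 6: the bound under (A4).**

Under $P_0$, given the cuts, $z$ is centered and independent of the block that follows it. So the last term of (22) is uncorrelated with every square-integrable function of that block. Its second moment is at most $K\sigma^{-2}$, uniformly in $\ell$.

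A block of length $\ell$ starts at cycle 0 with probability $w_\ell$. By (21),
$$\Big\|\mathcal J-\sum_\ell w_\ell\mathcal I_\ell\Big\|\le K\tau\sigma^{-2}.$$
The matrix $\mathcal J$ is nonsingular. Indeed, if $\mathcal J\theta=0$, then (18), applied to a block of length $p+1$, gives $G_p\theta=0$.

As $\tau\to0$, the probability weights $\ell w_\ell$ leave every finite set. Fix $\varepsilon>0$. By (19), choosing first $\sigma$ and then $\tau$ small puts $P_0$ in the interior of $\mathcal V$ and gives
$$\|\Theta_*^{1/2}\mathcal J\Theta_*^{1/2}\|\le1+\varepsilon,\qquad\text{that is,}\qquad\mathcal J^{-1}\succeq\Theta_*/(1+\varepsilon).$$

Under (23), the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) states that
$$\sup_{E\text{ finite}}\liminf_N\max_{h\in E}\mathbb E_{P_{h/\sqrt N}}L\big(\sqrt N(T_N-\beta)-h\big)\ge\int L\,d\mathcal N(0,\mathcal J^{-1}).$$
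For each finite $E$, these alternatives eventually belong to $\mathcal V$. By Anderson's lemma, the right side is at least $\mathbb EL(Z_*/\sqrt{1+\varepsilon})$. Since $L$ is lower semicontinuous, Fatou's lemma gives the result as $\varepsilon\to0$.

**◇ Step 7: symmetric noise.**

We now drop (A4) and reduce to the previous case. Let $\delta=\sigma^3$. Let $(\zeta_t)$ be a sign process, independent of $(\epsilon,\eta)$, whose ratios $\zeta_t\zeta_{t-1}$ are iid with mean $1-\delta$ and independent of the uniform sign $\zeta_0$. Let $P^\sigma$ have coefficient $\beta$ and the white noise
$$e_t=\zeta_t\epsilon_t+\sigma\eta_t.$$

Given $\zeta$, its mixing coefficients are at most $\alpha$. By symmetry, the conditional law of its past depends only on past ratios, and that of its future only on future ratios. So the unconditional coefficients are also at most $\alpha$. Its quantile function is at most $Q+K\sigma$. Hence $P^\sigma$ is strictly inside the envelope for small $\sigma$. Symmetry also gives $P^\sigma\to P$ as $\sigma\to0$.

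Next, $P^\sigma$ satisfies (A4). The non-exceptional entries of Appendix A.1, Step 4, are cumulants to which $\eta$ does not contribute. Those of orders two and three vanish. At dates $t_1\le t_2\le t_3\le t_4$, inequality (7) bounds those of order four by
$$4(1-\delta)^{t_2-t_1+t_4-t_3}F\big(\bar\alpha(\lfloor(t_3-t_2)/s\rfloor)\big).$$
This is summable over the three gaps.

It remains to compare the two bounds. Mark the quantities of $P^\sigma$ by a superscript, so that $G^\sigma=(1+\sigma^2)G$. For finitely supported $a$, put $a'(0)=0$ and $a'(k)=(1-\delta)^ka(k)$ for $k\ge1$. Conditioning partial sums on $\epsilon$, and separately on $\eta$, gives
$$a^\top V^\sigma a\ge a'^\top Va',\qquad a^\top V^\sigma a\ge K^{-1}\sigma^4\|a\|^2.$$
Also $\|G^\top(a-a')\|\le K\delta\|a\|$. By (3),
$$\|\Theta_*^{1/2}(G^\sigma)^\top a\|\le(1+\sigma^2)\big\{(a'^\top Va')^{1/2}+K\delta\|a\|\big\}\le(1+K\sigma)(a^\top V^\sigma a)^{1/2}.$$
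Applying (3) to $P^\sigma$ gives $\Theta_*\preceq(1+K\sigma)^2\Theta_*^\sigma$.

For small $\sigma$, the set $\mathcal V$ is a neighbourhood of $P^\sigma$. Apply Step 6 at $P^\sigma$ and let $\sigma\to0$, using Anderson's and Fatou's lemmas again. ∎

## References

Billingsley, P. (1961). The Lindeberg–Lévy theorem for martingales. *Proc. Amer. Math. Soc.* 12, 788–792.

Bonami, A. (1970). Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier* 20, 335–402.

Boubacar Maïnassara, Y., Ursu, E. (2024a). Estimating weak periodic vector autoregressive time series. arXiv:2404.12684.

Boubacar Maïnassara, Y., Ursu, E. (2024b). Diagnostic checking of periodic vector autoregressive time series models with dependent errors. arXiv:2409.20001.

Bradley, R. C. (1997). On quantiles and the central limit question for strongly mixing sequences. *J. Theoret. Probab.* 10, 507–555.

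Broze, L., Francq, C., Zakoïan, J.-M. (2001). Non-redundancy of high order moment conditions for efficient GMM estimation of weak AR processes. *Econom. Lett.* 71, 317–322.

Broze, L., Francq, C., Zakoïan, J.-M. (2002). Efficient use of higher-lag autocorrelations for estimating autoregressive processes. *J. Time Ser. Anal.* 23, 287–312.

Carlstein, E. (1986). The use of subseries values for estimating the variance of a general statistic from a stationary sequence. *Ann. Statist.* 14, 1171–1179.

Carrasco, M., Florens, J.-P. (2000). Generalization of GMM to a continuum of moment conditions. *Econometric Theory* 16, 797–834.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *J. Econometrics* 34, 305–334.

Doukhan, P., Massart, P., Rio, E. (1994). The functional central limit theorem for strongly mixing processes. *Ann. Inst. H. Poincaré Probab. Statist.* 30, 63–82.

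Dzikowski, D., Jentsch, C. (2025). Structural periodic vector autoregressions. arXiv:2401.14545.

Francq, C., Roy, R., Saidi, A. (2011). Asymptotic properties of weighted least squares estimation in weak PARMA models. *J. Time Ser. Anal.* 32, 699–723.

Hansen, L. P. (1985). A method for calculating bounds on the asymptotic covariance matrices of generalized method of moments estimators. *J. Econometrics* 30, 203–238.

Kuersteiner, G. M. (2002). Efficient IV estimation for autoregressive models with conditional heteroskedasticity. *Econometric Theory* 18, 547–583.

Kuersteiner, G. M. (2012). Kernel-weighted GMM estimators for linear time series models. *J. Econometrics* 170, 399–421.

Politis, D. N., Romano, J. P. (1994). The stationary bootstrap. *J. Amer. Statist. Assoc.* 89, 1303–1313.

Rio, E. (1993). Covariance inequalities for strongly mixing processes. *Ann. Inst. H. Poincaré Probab. Statist.* 29, 587–597.

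*Semiparametric efficiency bounds for moment restriction models with time series observations* (2026). arXiv:2612.30007.

Ursu, E., Duchesne, P. (2009). On modelling and diagnostic checking of vector periodic autoregressive time series models. *J. Time Ser. Anal.* 30, 70–96.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

van der Vaart, A. W., Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
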